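# Is This Plan Actually Redundant? On the Complexity of Exactly Learning Unobserved Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

When no state is observed, a planning domain can only be learned from which action sequences work. Earlier complexity results for this setting concern finding *some* domain that explains a given plan. We ask for the cost of finding a *correct* one: a propositional STRIPS domain with exactly the valid plans of the hidden domain.

The learner knows only the names of the $m$ actions. It may run action sequences in a simulator and propose STRIPS domains, which a teacher accepts or refutes with a counterexample. For polynomially many hidden variables and counterexamples of polynomial length, we show that time $2^{O(\sqrt m\log m)}$ is sufficient and, unconditionally, that time $2^{\Omega(\sqrt{m\log m})}$ is necessary. If the simulator can *force* an inapplicable action, reporting the failure but applying the effects, then every domain is learnable in polynomial time. For this, $m$ forced steps per run suffice and $o(m)$ do not.

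We also treat two tasks without a teacher. With forcing, one can generalize from random well-justified plans in polynomial time, and polynomially many runs determine whether a given valid plan is perfectly justified. Without forcing, the first task is at least as hard as learning DNF formulas, provided non-uniformly secure one-way functions exist, and the second takes exponentially many simulated steps.

## Introduction

A planner needs a model of the actions available to it. Such models are laborious to write, and *domain learning* tries to obtain them from experience. The most demanding version of this task is the unobserved one. The learner sees action names only, so it has to invent the state variables along with the preconditions and effects.

Bachor, Dekker, and Behnke (2025) began the complexity analysis of this version. They ask whether a given plan is non-redundant in some domain. For well-justification, they show that the question is in P if the number of variables is free and NP-complete if it is bounded. A domain found in this way explains the plan, but it may misjudge almost every other plan. Someone who intends to plan with the result needs the behavior of the domain that actually produced the data.

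We determine how hard that behavior is to learn, using the standard model of exact learning (Angluin 1987, 1988). The learner can try action sequences and receives a counterexample whenever it proposes a wrong domain. The two evident approaches take time exponential in the number $m$ of actions. Automata learning may have to construct $2^{\Omega(m)}$ states, and the most restrictive domain consistent with the observed plans may need $2^{\Omega(m)}$ variables (Bachor, Dekker, and Behnke 2025, Lemma 4).

Our main results concern propositional STRIPS, with no restriction on the number of preconditions or effects per action.

1. With an ordinary simulator, polynomially many variables, and counterexamples of polynomial length, the optimal time for a learner that proposes STRIPS domains is $2^{\widetilde\Theta(\sqrt m)}$ (Theorems 1 and 2). The lower bound uses no complexity assumption.
2. If the simulator can force inapplicable actions, every domain is exactly learnable in polynomial time. No learned action has more preconditions than the true one (Theorem 3).
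3. That learner uses at most $m$ forced steps per run. With $o(m)$ forced steps, no learner that proposes STRIPS domains runs in polynomial time (Theorem 2).

After reviewing earlier work and fixing definitions, we treat bounded and then unbounded forcing. We then remove the teacher and give upper and lower bounds for well-justified and perfectly justified plans.

## Related Work

LOCM (Cresswell, McCluskey, and West 2013) and SIFT (Gösgens, Jansen, and Geffner 2025) learn from action sequences alone, relying on action parameters and on structural assumptions about the domain. Gösgens, Jansen, and Geffner (2026) extend this line to partial information about actions and states. Núñez-Molina, Gómez, and Geffner (2025) train transformers on valid and invalid sequences of propositional STRIPS actions and evaluate them empirically. Guarantees are known for learning with a teacher (Walsh and Littman 2008), with queries (Verma, Marpally, and Srivastava 2021), and by filtering (Amir and Chang 2008), but these learners observe at least part of the state. The same holds for the analysis of Bachor and Behnke (2024).

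The closest work is that of Bachor, Dekker, and Behnke (2025). We take from it the view of a domain as a collection of independent variables. The variables proposed in our Theorem 1 have the shape of the witnesses in their Lemma 5.

Several of our techniques have precedents in learning theory. DNF formulas over $n$ variables can be learned in time $2^{\widetilde O(\sqrt n)}$ from counterexamples (Bshouty 1996), and also from random examples with DNF hypotheses (Alekhnovich et al. 2008). These results do not directly give Theorem 1. Applicability depends on the order of actions, whose natural Boolean encoding has $m^2$ variables, and our hypotheses must be domains.

Theorem 2 uses the method of approximate fingerprints (Angluin 1990). It also uses the idea of Angluin and Kharitonov (1995) that queries become useless when inputs must carry a certificate. Their certificates are cryptographic. Ours are combinatorial, withstand forcing, and can be erased from everything a STRIPS precondition is able to see.

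Theorem 3 extends the greedy step of the query algorithm for monotone DNF (Angluin 1988) from sets to sequences. The underlying structure is an antimatroid (Korte, Lovász, and Schrader 1991), which appears when sequences are read backwards. Yoshikawa, Hirai, and Makino (2017) study rule representations of antimatroids and their construction by queries. Our proof does not rely on this theory.

## Problem Definition

We use the formalism of Bachor, Dekker, and Behnke (2025), a version of STRIPS (Fikes and Nilsson 1971). Let $\Sigma$ be a set of $m\ge2$ actions. We write concatenation as juxtaposition and let $[n]=\{1,\dots,n\}$.

**Definition 1.** *A domain $\delta=(\mathrm{pre},\mathrm{del},\mathrm{add})$ assigns three sets of variables to each action $a$, such that $(\mathrm{pre}(a)\cup\mathrm{del}(a))\cap\mathrm{add}(a)=\emptyset$. An action touches the variables that it adds or deletes.*

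For a sequence or set $u$ of actions, $\mathrm{add}(u)$ is the set of variables added by some action in $u$.

### Planning

All variables are initially false. Initial states and goals are expressed by ordinary actions.

**Definition 2.** *The state $S(w)$ after a sequence $w$ is empty if $w$ is empty, and otherwise is given by*
$$S(wa)=(S(w)\setminus\mathrm{del}(a))\cup\mathrm{add}(a).$$
*The sequence $w$ enables $g$ if $\mathrm{pre}(g)\subseteq S(w)$. A step of a sequence is forced if the prefix before it does not enable its action. A valid plan is a sequence without forced steps, and $\Pi(\delta)$ is the set of valid plans.*

The value of a variable after $w$ does not depend on the other variables. A sequence *violates* a variable if the variable is false before a step that requires it. Let $\mathrm{last}(w)$ be the subsequence of $w$ that keeps only the last occurrence of each action.

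**Lemma 1.** *A variable is true after $w$ if and only if some step of $w$ touches it and the last such step adds it. In particular, $S(w)=S(\mathrm{last}(w))$.*

*Proof.* The first statement follows by induction on $|w|$. The last step touching a variable is the last occurrence of its action, which gives the second. □

### Plan Justification

The following notions are due to Fink and Yang (1992).

**Definition 3.** *A valid plan is well-justified if removing any single non-final step makes it invalid. It is perfectly justified if removing any nonempty set of non-final steps makes it invalid.*

### Domain Learning

Throughout, $\delta$ is the hidden domain. It mentions $k\ge1$ variables and has $p=\sum_a|\mathrm{pre}(a)|\le mk$ preconditions.

**Definition 4.** *In an experiment with budget $r$, the learner submits a sequence of actions. The simulator reports, step by step, whether the step is forced in $\delta$. It stops at the end of the sequence or after reporting the $(r+1)$-st forced step.*

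Budget $0$ is ordinary plan validation, which reports the first inapplicable step. As an example, suppose that $\mathtt b$ requires $x$ and adds $y$, and that $\mathtt g$ requires $y$. On $\mathtt b\,\mathtt g$, budget $0$ reveals only that $\mathtt b$ is forced. Budget $1$ also reveals that $\mathtt g$ is not. No experiment names a variable.

**Definition 5 (Exact Domain Learning).** *A learner is given $\Sigma$ and may perform experiments and propose domains $\delta'$. A teacher accepts $\delta'$ if $\Pi(\delta')=\Pi(\delta)$. Otherwise it returns a counterexample of its choice, which is either positive (in $\Pi(\delta)\setminus\Pi(\delta')$) or negative (in $\Pi(\delta')\setminus\Pi(\delta)$). The learner succeeds when a proposal is accepted.*

Experiments and proposals are written out explicitly, and writing them counts as running time. As usual, time bounds must hold throughout a run, with $L\ge1$ bounding the length of the counterexamples received so far.

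### Scope of the Model

A simulator that skips inapplicable actions can be imitated with budget $0$, by dropping the reported step and running again. Forcing is a stronger ability. It is available when preconditions are guards or assertions that can be logged without being enforced. Order-dependent software tests are a natural example: the polluters, cleaners, and victims of Shi et al. (2019) resemble actions that delete, add, and require hidden variables, and a test run continues after a failure. Physical environments will usually have budget $0$.

## Bounded Forcing

We begin with a learner that needs no forcing. It collects guesses about which actions add a missing variable, and proposes all small modifications of their intersections at once. Each further failure then narrows down some correct guess substantially.

**Theorem 1.** *With budget $0$, exact domain learning is possible in time $(mk)^{O(\sqrt m)}L^{O(1)}$. Without any experiments, it is possible in time $(mkL)^{O(\sqrt m)}$.*

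*Proof.* Let $b=\lceil\sqrt m\rceil$. For $d\in\Sigma\cup\{\bot\}$, $g\in\Sigma$, and $A\subseteq\Sigma\setminus\{d,g\}$, let $\langle d,A,g\rangle$ be the variable that is deleted only by $d$, added exactly by the actions in $A$, and required only by $g$. If $d=\bot$, no action deletes it.

For each pair $(d,g)$ the learner keeps a list of subsets of $\Sigma\setminus\{d,g\}$, initially empty. The *pool* consists of all variables
$$\langle d,\ (Y_1\cap\dots\cap Y_h)\setminus D,\ g\rangle,$$
where $1\le h\le b$, the $Y_i$ are on the list of $(d,g)$, and $|D|\le b$. The learner proposes the domain of all pool variables that no positive counterexample has violated so far.

On a negative counterexample, one experiment finds the first forced step. Let $g$ be its action and $w$ the prefix before it. For each $d$ in $w$, let $X_d$ be the set of actions after the last $d$ in $w$, and let $X_\bot$ be the set of all actions in $w$. For each such $d$, including $\bot$, the learner appends $\Sigma\setminus(X_d\cup\{d,g\})$ to the list of $(d,g)$.

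Write $A_x$ for the set of actions that add the hidden variable $x$.

**Claim:** Let $x\in\mathrm{pre}(g)$, let $d=\bot$ or $x\in\mathrm{del}(d)$, and let $A_x\subseteq A\subseteq\Sigma\setminus\{d,g\}$. Then no plan in $\Pi(\delta)$ violates $\langle d,A,g\rangle$.

Before any $g$ in such a plan, $x$ is true. So some action of $A_x$ has occurred with no $d$ after it, and $\langle d,A,g\rangle$ is true as well.

**Claim:** There are at most $N=b\,m(m+1)k$ negative counterexamples.

Given $w$ and $g$ as above, choose $x\in\mathrm{pre}(g)\setminus S(w)$. Let $d$ be the last action of $w$ touching $x$, which deletes it, or $\bot$ if there is none. Charge the counterexample to $(d,x,g)$. The set $Y$ appended for $(d,g)$ contains $A_x$, since no action in $X_d\cup\{d,g\}$ adds $x$.

Let $Y_1,Y_2,\dots$ be the sets arising from the counterexamples charged to one triple, and let $Z_h=Y_1\cap\dots\cap Y_h\supseteq A_x$. Suppose that $h\le b$ and $|Z_h\setminus Y_{h+1}|\le b$. Then $\langle d,Z_{h+1},g\rangle$ was already in the pool when counterexample $h+1$ arrived. By the first claim it was also in the proposal. But it is false after that counterexample's prefix $w$, because $X_d$ is disjoint from $Y_{h+1}$. This contradicts the validity of the counterexample in the proposal.

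Hence each of $Y_2,\dots,Y_{b+1}$ would remove more than $b$ elements from the intersection. As $b(b+1)>m$, each triple is charged at most $b$ times. This proves the claim.

The pool therefore never has more than $m(m+1)(N+1)^b(m+1)^b=(mk)^{O(\sqrt m)}$ members, even counted with repetition. Each positive counterexample permanently removes one of them from the proposals. Both the number of rounds and the work per round are polynomial in this bound and $L$.

Without experiments, the learner performs the update for every step of a negative counterexample. The charging argument is unchanged, and each list has at most $NL$ entries. □

The square root in the exponent is optimal, and a small budget does not change it.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$ and all $r\le cm$. For every learner with budget $r$, possibly randomized, there are a teacher and a hidden domain with $m$ actions and at most $m^2$ variables with the following property. With probability at least $1/2$, during its first*
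$$2^{\,c\,m\log m\,/\max(r,\ \sqrt{m\log m})}$$
*time steps the learner has no proposal accepted and receives only counterexamples of length $O(m)$. This holds even if the learner is given a valid plan that contains every action.*

*Proof.* A plan will select a set $X\subseteq[n]$ and certify that $X$ is either small or large. The goal tests whether $X$ meets certain hidden random sets, which almost always distinguishes the two cases. However, no small domain distinguishes them without error.

Let
$$n=\lfloor m/6\rfloor,\qquad t=\max\big(r,\lceil\sqrt{n\ln n}\,\rceil\big),\qquad q=\Big\lfloor\frac{n\ln n}{4t}\Big\rfloor.$$
For small $c$ and large $m$ we have $t\le n/40$, and hence $6\log_2n\le q\le t/4$. It suffices to prove the statement for $B=2^{q/2}$ time steps.

Let $T^-=t$ and $T^+=\lfloor n/4\rfloor$. Choose $C_1,\dots,C_{n^2}\subseteq[n]$ independently, each as the set of outcomes of $q$ independent uniform draws from $[n]$. The hidden domain has the following actions, where $s\in\{+,-\}$ and $i\in[n]$.

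| action | requires | deletes | adds |
|---|---|---|---|
| $\mathtt{init}$ | | all variables it does not add | $\mathit{open}$, all $\mathit{mark}^-_i$, all $\mathit{fresh}^s_l$ |
| $\mathtt a_i$ | $\mathit{open}$ | $\mathit{mark}^-_i$ | $\mathit{mark}^+_i$, all $y_j$ with $i\in C_j$ |
| $\mathtt{supply}^s_l$, $l\in[T^s]$ | $\mathit{fresh}^s_l$ | $\mathit{fresh}^s_l$ | $\mathit{token}^s$ |
| $\mathtt{joker}^s_i$ | $\mathit{token}^s$ | $\mathit{token}^s$ | $\mathit{mark}^s_i$ |
| $\mathtt{check}^s_l$, $l\in[n]$ | $\mathit{mark}^s_1,\dots,\mathit{mark}^s_n$ | $\mathit{open}$ | $\mathit{ok}_l$, $\mathit{token}^+$, $\mathit{token}^-$ |
| $\mathtt g$ | all $\mathit{ok}_l$, all $y_j$ | | |

These are at most $6n$ actions. We pad to $m$ with actions that have no preconditions or effects.

Let $X(w)$ be the set of $i$ such that $\mathtt a_i$ occurs after the last $\mathtt{init}$ in $w$, or anywhere in $w$ if there is no $\mathtt{init}$. Then $y_j\in S(w)$ if and only if $X(w)$ meets $C_j$. Only the applicability of $\mathtt g$ depends on the random sets.

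**Claim:** Suppose $w$ has at most $r$ forced steps other than $\mathtt g$-steps, and all $\mathit{ok}_l$ are true after $w$. Then $|X(w)|\le2t$ or $|X(w)|\ge n/2$.

Consider the part of $w$ that defines $X(w)$. It contains at least $n>r$ checks, so one of them is not forced. Let $\theta$ be the first unforced check and $s$ its sign. Let $r_1$ count the forced steps before $\theta$ in this part, other than $\mathtt g$-steps.

Every unforced joker of sign $s$ before $\theta$ uses up a token added by a supply of sign $s$ or by a check. Different jokers use tokens from different steps. All checks before $\theta$ are forced, and at most $T^s$ supply steps of sign $s$ are unforced. So at most $T^s+r_1$ jokers of sign $s$, forced or not, precede $\theta$.

At $\theta$ all marks of sign $s$ are true. If $s=+$, every $i\notin X(w)$ needed a joker, so $|X(w)|\ge n-T^+-r\ge n/2$. If $s=-$, every $i$ selected before $\theta$ needed a joker. Every selection after $\theta$ is forced, since $\theta$ deletes $\mathit{open}$. Thus $|X(w)|\le(t+r_1)+(r-r_1)\le2t$.

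**Claim:** Call a set $X$ *misjudged* if $|X|\le2t$ and it meets every $C_j$, or if $|X|\ge n/2$ and it misses some $C_j$. Any fixed $X$ is misjudged with probability at most $n^22^{-q}$.

For $|X|\ge n/2$ this is a union bound. If $|X|\le2t$, each $C_j$ misses $X$ with probability at least $(1-2t/n)^q\ge e^{-4tq/n}\ge1/n$. So all of them meet $X$ with probability at most $e^{-n}\le n^22^{-q}$.

We next define test plans. Let $\xi$ be a sequence over $[n]$ of length at most $n$. It is *small*, with sign $s=-$, if it has at most $T^-$ distinct entries. It is *large*, with sign $s=+$, if it has at least $n-T^+$ distinct entries. In either case let $\alpha_\xi$ consist of four phases:

1. $\mathtt{init}$, followed by $\mathtt a_i$ for the entries $i$ of $\xi$ in order.
2. All supplies in a fixed order. For each of the at most $T^s$ false marks of sign $s$, the corresponding joker is inserted directly after a separate supply of sign $s$.
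3. All $2n$ jokers in a fixed order, each preceded by $\mathtt{check}^s_1$.
4. All $2n$ checks in a fixed order.

Phase 2 makes all marks of sign $s$ true, and phase 3 makes all marks true. So $\alpha_\xi$ is valid for every choice of the $C_j$, and it makes all $\mathit{ok}_l$ true. Moreover, $\mathrm{last}(\alpha_\xi)$ consists of $\mathtt{init}$, the selected actions $\mathtt a_i$, and a suffix $\sigma$ that is *the same for all $\xi$*. The last two phases have erased the evidence of which sign was certified.

The *ideal verdicts* declare every $\alpha_\xi$ valid, and declare $\alpha_\xi\mathtt g$ valid exactly when $\xi$ is large.

**Claim:** Every domain $\delta'$ with fewer than $(4/3)^t$ variables contradicts an ideal verdict.

Suppose $\delta'$ agrees with all of them. Let $z$ be a precondition of $\mathtt g$ in $\delta'$ that is false after $\alpha_\xi$ for some small $\xi$. It is true after $\alpha_{\xi'}$ for every large $\xi'$. By Lemma 1, no action of $\sigma$ touches $z$. No $\mathtt a_i$ deletes $z$, since some large sequence ends in $i$.

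It follows that $z$ is false after $\mathtt{init}$, and that it is true after a test plan $\alpha_\xi$ exactly when $\xi$ meets $I_z=\{i\mid \mathtt a_i\text{ adds }z\}$. Every large sequence meets $I_z$, so $|I_z|\ge T^++1>n/4$.

A uniformly random $\xi\in[n]^t$ is small, and it misses $I_z$ with probability below $(3/4)^t$. By a union bound over $z$, some small $\xi$ makes all preconditions of $\mathtt g$ true in $\delta'$. This contradicts the verdict on $\alpha_\xi\mathtt g$ and proves the claim.

Now fix the learner's random bits and run it for $B$ time steps with *ideal answers*:

- A $\mathtt g$-step with prefix $w$ is reported unforced exactly when all $\mathit{ok}_l$ are true and $|X(w)|\ge n/2$. Other steps are reported truthfully. The simulator stops at the $(r+1)$-st step that it reports as forced.
- A proposal has at most $B<(4/3)^t$ variables. It is answered with the first test plan, in some fixed order, on which it contradicts the ideal verdict.

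This run does not depend on the $C_j$, and no proposal is accepted in it. It involves at most $B$ simulated steps and proposals. By the first claim, each answer is truthful unless one particular set is misjudged. By the second claim, all answers are truthful with probability at least $1-Bn^22^{-q}\ge1-1/n$.

Let the real teacher return the ideal counterexample whenever it is a true counterexample. The real run then coincides with the ideal run with probability at least $1-1/n$. Averaging yields a fixed choice of the $C_j$ for which this holds over the learner's random bits.

Finally, the padding actions followed by $\alpha_{(1,\dots,n)}\mathtt g$ form a plan that contains every action. It is valid for every choice of the $C_j$, so giving it to the learner changes nothing. □

**Corollary 1.** *For domains with at most $m^2$ variables, counterexamples of polynomial length, and any budget $r\le\sqrt{m\log m}$, the optimal time for exact domain learning lies between $2^{\Omega(\sqrt{m\log m})}$ and $2^{O(\sqrt m\log m)}$. With budget $o(m)$, there is no polynomial-time exact learner.*

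## Unbounded Forcing

With budget $m$, the learner can ask whether any sequence $w$ enables any action $g$: by Lemma 1 it suffices to submit $\mathrm{last}(w)\,g$. Larger budgets therefore give no additional information.

We would like to isolate one precondition of $g$ and find the actions that add it. The obstacle is that the actions we try may delete other preconditions of $g$, which hides their effect. We get around it by extending sequences at the front, so that later actions repair the damage.

Fix an action $g$.

**Definition 6.** *A sequence $u$ is harmless if, whenever a step of $u$ deletes a precondition of $g$, a later step of $u$ adds it.*

**Lemma 2.**

*(i) Suffixes and concatenations of harmless sequences are harmless. So is every sequence that enables $g$.*

*(ii) If $u$ is harmless, then $au$ is harmless if and only if $\mathrm{pre}(g)\cap\mathrm{del}(a)\subseteq\mathrm{add}(u)$.*

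*(iii) If $u$ is harmless, then $\lambda u$ enables $g$ if and only if $\mathrm{pre}(g)\subseteq S(\lambda)\cup\mathrm{add}(u)$.*

*(iv) If $\rho$ enables $g$, then $u$ is harmless if and only if $\rho u$ enables $g$.*

*Proof.* Statement (ii) and the closure properties in (i) are immediate from the definition. A sequence $u$ is harmless exactly when every precondition of $g$ that it touches is added by the last step touching it. The remaining statements follow from this and Lemma 1. □

The hidden variables themselves need not be identifiable. We replace each precondition by a variable that is.

**Definition 7.** *For $x\in\mathrm{pre}(g)$, let $N_x$ be the set of actions that occur in some harmless sequence $u$ with $x\notin\mathrm{add}(u)$. Let*
$$R_x=\{a\in\Sigma\setminus N_x\mid\mathrm{pre}(g)\cap\mathrm{del}(a)\subseteq\mathrm{add}(N_x)\}.$$
*The surrogate $\hat x_g$ is the variable that is required only by $g$, added by the actions in $R_x$, and deleted by the actions outside $N_x\cup R_x$.*

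The surrogate depends only on $\delta$, $g$, and $x$.

**Lemma 3.** *Every action in $R_x$ adds $x$. In particular $g\notin R_x$, so surrogates satisfy the condition of Definition 1. For every sequence $w$,*
$$w\text{ enables }g\ \Longrightarrow\ \hat x_g\text{ is true after }w\ \Longrightarrow\ x\text{ is true after }w.$$

*Proof.* A harmless sequence that does not add $x$ cannot delete it, so no action in $N_x$ touches $x$. By concatenation, there is a harmless $u$ whose set of actions is $N_x$. For $a\in R_x$, the sequence $au$ is harmless by Lemma 2(ii). As $a\notin N_x$, the action $a$ must add $x$.

Suppose $w$ enables $g$. Then $w$ is harmless and adds $x$, so it contains an action outside $N_x$. Let $a$ be the action of the last such step. Every precondition of $g$ deleted by $a$ is added later, and hence by an action in $N_x$. So $a\in R_x$, and $\hat x_g$ is true after $w$.

Suppose $\hat x_g$ is true after $w$. Then the last action of $w$ outside $N_x$ lies in $R_x$. It adds $x$, and no later action touches $x$. □

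**Lemma 4.** *Given a sequence $\rho$ that enables $g$ and a sequence $w$ that does not, one can compute $\hat x_g$ for some $x\in\mathrm{pre}(g)\setminus S(w)$. This takes polynomial time and $O(m^2)$ experiments with budget $m$.*

*Proof.* Replace $w$ by $\mathrm{last}(w)$. By Lemma 2(iv), one experiment tests whether a sequence is harmless. Find the longest harmless suffix $u_0$ of $w$, which may be empty. If $u_0=w$, let $\lambda$ be empty. Otherwise let $\lambda=\rho d$, where $d$ is the action preceding $u_0$ in $w$. In both cases $\lambda u_0$ does not enable $g$.

Call $u$ *deficient* if $u$ is harmless and $\lambda u$ does not enable $g$. Two experiments test this property. Start with $u=u_0$. While there is an action $a$ not in $u$ such that $au$ is deficient, replace $u$ by $au$. This ends after $O(m^2)$ experiments.

By Lemma 2(iii), for the final $u$ there is some $x\in\mathrm{pre}(g)$ outside $S(\lambda)\cup\mathrm{add}(u)$.

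**Claim:** $x\notin S(w)$.

The suffix $u_0$ of $u$ does not add $x$. If $u_0=w$, we are done. Otherwise $x\in S(\rho)\setminus S(\rho d)$, so $d$ deletes $x$, and $w$ ends in $du_0$.

**Claim:** The set of actions in $u$ is $N_x$.

It is contained in $N_x$, since $u$ is harmless and does not add $x$. Conversely, let $v$ be harmless with $x\notin\mathrm{add}(v)$, and suppose $v$ contains an action not in $u$. Let $a$ be the action of the last such step. All later actions of $v$ occur in $u$, so $\mathrm{pre}(g)\cap\mathrm{del}(a)\subseteq\mathrm{add}(u)$. Thus $au$ is harmless. It does not add $x$, so it is deficient by Lemma 2(iii). This contradicts the termination of the loop.

By Lemma 2(ii), $R_x$ is now the set of actions $a$ not in $u$ for which $au$ is harmless. At most $m$ further experiments determine it. □

**Theorem 3.** *With budget $m$, exact domain learning is possible deterministically in time polynomial in $m$, $k$, and $L$, using at most $m+p$ counterexamples and $O(m^2p)$ experiments. In the accepted domain, no action has more preconditions than in $\delta$.*

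*If the learner is given a valid plan containing every action, then every proposal $\delta'$ satisfies $\Pi(\delta)\subseteq\Pi(\delta')$, and there are at most $p$ counterexamples.*

*Proof.* Initially every action is *blocked*: its only precondition in the proposal is a variable that is never added. When an action $g$ first appears in a plan known to be valid, the learner removes this precondition and stores the prefix before $g$ as $\rho_g$. All other variables of a proposal are surrogates.

By Lemma 3, no plan in $\Pi(\delta)$ violates a surrogate. A positive counterexample therefore contains a blocked action and unblocks it. This happens at most $m$ times.

On a negative counterexample, one experiment finds the first forced step, with action $g$ and prefix $w$. The counterexample is valid in the proposal, so $g$ is unblocked and all its current surrogates are true after $w$. The learner applies Lemma 4 to $\rho_g$ and $w$ and adds the resulting $\hat x_g$ to its proposal. Since $x$ is false after $w$, so is $\hat x_g$, by Lemma 3. Hence $\hat x_g$ is new. The action $g$ has at most $|\mathrm{pre}(g)|$ surrogates, so there are at most $p$ negative counterexamples.

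An action that is still blocked upon acceptance has at least one precondition in $\delta$, since otherwise it would form a valid plan by itself. This gives the bound on preconditions. Finally, a valid plan containing every action unblocks all actions at the outset. □

**Remark.** The learned domain has at most $p\le mk$ variables. Minimizing this number afterwards is NP-hard, even within a factor $m^{1-\gamma}$ for fixed $\gamma>0$. Given a bipartite graph $(U,V,E)$, take the actions $U\cup V\cup\{\mathtt{init}\}$. For each edge $uv$, take a variable added by $\mathtt{init}$, deleted by $u$, and required by $v$. In any domain with the same valid plans, $\mathtt{init}\,u$ and $\mathtt{init}\,v$ are valid, so $u$ deletes a precondition of $v$ exactly when $uv\in E$. Its variables thus cover $E$ by bicliques. Conversely, a biclique cover gives such a domain with one variable per biclique. The minimum biclique cover of an $n$-vertex bipartite graph is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$ (Chalermsook et al. 2014).

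## Learning Without a Teacher

We now return to the kind of data considered by Bachor, Dekker, and Behnke (2025), namely plans and the assumption that they are not redundant.

### Well-Justified Plans

**Definition 8 (Generalizing from Well-Justified Plans).** *The learner is given $\Sigma$, bounds $k$ and $L$, and $\varepsilon,\eta\in(0,1)$. It can draw plans independently from an unknown distribution over plans of length at most $L$ that are well-justified in $\delta$. With probability at least $1-\eta$, it must output a domain in which a fresh plan is well-justified with probability at least $1-\varepsilon$.*

**Theorem 4.** *With budget $m$, generalizing from well-justified plans is possible in time polynomial in $m$, $k$, $L$, $1/\varepsilon$, and $\log(1/\eta)$. Without experiments, it is possible in time $(mkL)^{O(\sqrt m)}\,\mathrm{poly}(1/\varepsilon,\log(1/\eta))$.*

*Proof.* We run the learner of Theorem 3 or Theorem 1 and replace the teacher by sampling, following Angluin (1988). For the $j$-th proposal $\delta'$, draw $\lceil\varepsilon^{-1}\ln(2^j/\eta)\rceil$ plans. If all are well-justified in $\delta'$, output $\delta'$.

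Otherwise some drawn plan $\pi$ is not well-justified in $\delta'$. If $\pi\notin\Pi(\delta')$, it is a positive counterexample. If $\pi\in\Pi(\delta')$, removing some non-final step gives another plan in $\Pi(\delta')$. That plan is a negative counterexample, because $\pi$ is well-justified in $\delta$.

The bounds on the number of counterexamples ensure termination within the stated time. A $j$-th proposal with error above $\varepsilon$ passes its test with probability at most $\eta2^{-j}$, and these probabilities sum to at most $\eta$. □

For the lower bound we allow more general outputs. The learner may return any circuit that classifies sequences of length at most $L$, and well-justification then refers to the sequences that the circuit accepts.

We use the following theorem of Angluin and Kharitonov (1995). Suppose there are one-way functions that polynomial-size circuits cannot invert. If CNF formulas of given size are PAC learnable in polynomial time with membership queries and arbitrary hypotheses, then they are also learnable in this sense without membership queries.

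**Theorem 5.** *Suppose such one-way functions exist, and fix $\gamma\in(0,1)$. If generalizing from well-justified plans is possible in polynomial time with budget at most $m^{1-\gamma}$, even with circuits as outputs, then CNF formulas, and hence DNF formulas, are PAC learnable in polynomial time.*

The conclusion is false if local pseudorandom generators of arbitrary polynomial stretch exist (Daniely and Vardi 2021). It is also false under subexponential hardness assumptions for Learning With Errors (Vardi 2026).

*Proof.* Let $\varphi$ be an unknown CNF formula over $n$ variables, and let $R=\lceil(7n)^{1/\gamma}\rceil$. We use a state variable $y_C$ for each clause $C$, and the following actions for $i\in[n]$, $\beta\in\{0,1\}$, and $l\in[R]$.

| action | requires | deletes | adds |
|---|---|---|---|
| $\mathtt{init}$ | | all variables it does not add | all $\mathit{free}_{i,\beta}$ |
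| $\mathtt a_{i,\beta}$ | | $\mathit{free}_{i,\beta}$, $\mathit{ok}_{i,1},\dots,\mathit{ok}_{i,R}$ | $\mathit{on}_{i,\beta}$, all $y_C$ such that setting variable $i$ to $\beta$ satisfies $C$ |
| $\mathtt c_{i,\beta,l}$ | $\mathit{on}_{i,\beta}$, $\mathit{free}_{i,1-\beta}$ | | $\mathit{ok}_{i,l}$ |
| $\mathtt h$ | | | all $y_C$ |
| $\mathtt g$ | all $\mathit{ok}_{i,l}$, all $y_C$ | | |

Here $m\le7nR$, so the budget is less than $R$.

For an assignment $\tau$, let $\alpha_\tau$ consist of $\mathtt{init}$, then all $\mathtt a_{i,\tau_i}$, then all $\mathtt c_{i,\tau_i,l}$. We convert a labeled example $(\tau,\varphi(\tau))$ into $\alpha_\tau\mathtt g$ if $\varphi(\tau)=1$, and into $\alpha_\tau\mathtt h\,\mathtt g$ otherwise. This plan is well-justified. The checks need $\mathtt{init}$ and every $\mathtt a_{i,\tau_i}$, the goal needs every check, and $\mathtt h$ is present only when the goal needs it.

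**Claim:** Experiments can be answered in polynomial time using membership queries to $\varphi$.

Only $\mathtt g$-steps before which all $\mathit{ok}_{i,l}$ are true depend on $\varphi$. Consider such a step and fix $i$. Since the last occurrence of $\mathtt{init}$, $\mathtt a_{i,0}$, or $\mathtt a_{i,1}$ (or since the start, if there is none), at least $R$ checks for $i$ have occurred. One of them was not forced. Its preconditions show that $\mathtt{init}$ has occurred, and that exactly one of the actions $\mathtt a_{i,0}$ and $\mathtt a_{i,1}$ has occurred since the last $\mathtt{init}$. This defines an assignment $\tau$. The $\mathtt g$-step is unforced exactly when $\varphi(\tau)=1$ or $\mathtt h$ has occurred since the last $\mathtt{init}$.

Given the learner's output, predict $\varphi(\tau)=1$ exactly when the output accepts $\alpha_\tau\mathtt g$. The prediction is correct whenever the plan for $\tau$ is well-justified with respect to the output. So CNF is PAC learnable with membership queries, and the theorem of Angluin and Kharitonov applies. □

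### Perfectly Justified Plans

Finally, suppose we are given a single plan $\pi\in\Pi(\delta)$, and let $\Sigma$ be the set of its actions. We ask whether $\pi$ is redundant in the hidden domain itself.

**Theorem 6.** *With budget $m$ and $O(m^2(p+1))$ experiments, one can*

*(i) decide whether $\pi$ is perfectly justified in $\delta$, in polynomial time with an* NP *oracle;*

*(ii) find a shortest valid plan over $\Sigma$ with the same final action as $\pi$, using at most $p+1$ calls to an optimal planner on explicit domains with at most $p$ variables.*

*Proof.* Start the learner of Theorem 3 with $\pi$, so that every proposal satisfies $\Pi(\delta)\subseteq\Pi(\delta')$.

For (i), use the oracle to search for a proper subsequence of $\pi$ that keeps the final step and is valid in $\delta'$. If there is none, $\pi$ is perfectly justified in $\delta$. Otherwise test the subsequence by an experiment. Either it is valid in $\delta$, which settles the question, or it is a negative counterexample. The latter happens at most $p$ times.

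For (ii), test a shortest plan of $\delta'$ with the required final action in the same way. If it is valid in $\delta$, it is shortest there as well. □

For question (i), almost the entire budget is needed, however much computation is allowed.

**Theorem 7.** *For every $\gamma\in(0,1)$ and infinitely many $m$, there is a plan $\pi$ of $m$ distinct actions with the following property. Consider any randomized algorithm with budget $r\le(1-\gamma)m$ that decides, with error at most $1/3$, whether $\pi$ is perfectly justified in a hidden domain in which it is valid. In the worst case the algorithm simulates $2^{\Omega(\gamma^2m)}$ steps, even on domains with $O(m)$ variables.*

*Proof.* Let $b=\lceil3/\gamma\rceil$, let $n$ be large, and let $m=nb+b+2$. The domain $\delta_0$ has the following actions for $i\in[n]$ and $j\in[b]$.

| action | requires | deletes | adds |
|---|---|---|---|
| $\mathtt{init}$ | | all variables it does not add | $\mathit{clear}$, all $\mathit{token}_i$ |
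| $\mathtt a_{i,j}$ | $\mathit{token}_i$ | $\mathit{token}_i$ | $\mathit{done}_{i,j}$ |
| $\mathtt h_j$ | $\mathit{done}_{1,j},\dots,\mathit{done}_{n,j}$, and $\mathit{stage}_{j-1}$ if $j>1$ | $\mathit{clear}$ if $j<b$ | $\mathit{stage}_j$, all $\mathit{token}_i$, all $y_i$, and $\mathit{clear}$ if $j=b$ |
| $\mathtt g$ | $\mathit{clear}$, all $y_i$ | | |

For $z\in[b]^n$, the domain $\delta_z$ differs only in that $\mathtt a_{i,z_i}$ also adds $y_i$. The plan
$$\pi=\mathtt{init}\ \ \mathtt a_{1,1}\cdots\mathtt a_{n,1}\,\mathtt h_1\ \cdots\ \mathtt a_{1,b}\cdots\mathtt a_{n,b}\,\mathtt h_b\ \ \mathtt g$$
is valid in all these domains.

**Claim:** $\pi$ is perfectly justified in $\delta_0$ but in no $\delta_z$.

In $\delta_0$, a valid subsequence ending in $\mathtt g$ needs some $\mathtt h_j$ to add the $y_i$. Because $\mathtt g$ requires $\mathit{clear}$, it then contains $\mathtt h_b$. The stage variables make every $\mathtt h_j$ necessary, these need every $\mathtt a_{i,j}$, and $\mathtt a_{1,1}$ needs $\mathtt{init}$. In $\delta_z$, the subsequence consisting of $\mathtt{init}$, the actions $\mathtt a_{i,z_i}$, and $\mathtt g$ is valid.

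**Claim:** Fix a step reported in an experiment on $\delta_0$. For uniform $z$, its status differs in $\delta_z$ with probability at most $(1-\gamma/3)^n$.

Only $\mathtt g$-steps can differ. Consider the segment since the last $\mathtt{init}$, or since the start if there is none. For the status to differ, this segment must contain no $\mathtt h_j$ and must contain every $\mathtt a_{i,z_i}$. Without an $\mathtt h_j$, at most one step $\mathtt a_{i,j}$ per index $i$ is unforced. Let $n_i$ count the distinct actions $\mathtt a_{i,j}$ in the segment, so that $\sum_in_i\le n+r$. By the inequality of arithmetic and geometric means, the probability is at most
$$\prod_{i=1}^n\frac{n_i}{b}\le\Big(\frac{n+r}{nb}\Big)^n\le\Big(\frac1b+1-\gamma+\frac{b+2}{nb}\Big)^n\le\Big(1-\frac\gamma3\Big)^n$$
for large $n$.

An algorithm that simulates at most $B$ steps therefore behaves identically on $\delta_0$ and on a random $\delta_z$, except with probability at most $B(1-\gamma/3)^n$. Correctness requires this to be at least $1/3$. Since $n=\Omega(\gamma m)$, the bound follows. □

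## Conclusion

We studied the cost of recovering the exact behavior of a propositional STRIPS domain whose state is never observed. With an ordinary simulator and a teacher, polynomially many variables, and counterexamples of polynomial length, learners that propose STRIPS domains need and can achieve time $2^{\widetilde\Theta(\sqrt m)}$. Once inapplicable actions can be forced, every domain is learnable in polynomial time, and no sublinear amount of forcing achieves this. Hidden variables alone thus do not prevent efficient learning. The obstacle is that preconditions restrict which experiments can be carried out.

Three questions remain open. The exponents in Corollary 1 differ by a factor of $\sqrt{\log m}$. For budgets between $\sqrt{m\log m}$ and $m$, we have no upper bound matching Theorem 2. Finally, our algorithms return ground domains, and it is open whether the construction of surrogates can be adapted to return lifted action schemas.
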